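\documentclass{article}

\usepackage{amsmath,amssymb}

\title{Abduction, Open Logic Programs\\ and the Number of Skolem Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\qed}{{\hspace*{\fill}\rule{1.2mm}{2.2mm}}}
\newcommand{\crd}{\models^{c}}
\newcommand{\mcs}{\models^{cs}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\newcommand{\bck}{\beth_{\ck}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Kill}{\mathsf{Kill}}
\newcommand{\Vis}{\mathsf{Vis}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\reach}{\mathit{reach}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
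\newtheorem{defi}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\qed\end{trivlist}}
\newenvironment{definition}{\begin{defi}\rm}{\qed\end{defi}}
\newenvironment{example}{\begin{exa}\rm}{\qed\end{exa}}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}

\begin{document}

\maketitle

\begin{abstract}
Open logic programs allow abduction under the stable model semantics
to postulate new individuals, named by a denumerable supply of Skolem
constants.  For credulous and skeptical inference a larger supply
would change nothing.  Bonatti also proposed two forms of reasoning
that look for a hypothesis under which \emph{every} stable model
satisfies the query: mixed open inference, whose hypotheses are sets
of rules, and generalized skeptical consequence, whose hypotheses are
sets of facts.

In this paper we determine how many constants these two forms need,
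for finite function-free programs and possibly infinite hypotheses.
Mixed inference with ground queries needs exactly $\bck$ constants.
With one universal quantifier in the query, the number rises to the
L\"owenheim number of full second-order logic.  Generalized skeptical
consequence has the latter number already for atomic queries.  In
particular, there is a finite open program whose query has an
explanation, over some supply of constants, iff the continuum
hypothesis holds.  On the other hand, a denumerable supply suffices
for mixed inference if no open predicate occurs in a rule head and at
least one has positive arity.
\end{abstract}

\section{Introduction}

An open logic program \cite{Bo01} is a normal program in which some
predicates, and part of the domain, are left to be specified later.
Bonatti \cite{Bo02} showed that open programs subsume abduction under
the generalized stable model semantics \cite{KM90}, and used them to
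extend abduction in two directions.  First, an explanation may
postulate new individuals, named by Skolem constants from a fixed
denumerable set.  Second, one may require the observation to hold in
all the stable models of the explanation.  This is called \emph{mixed
open inference} when explanations are arbitrary rules for the open
predicates, and \emph{generalized skeptical consequence} when they are
ground facts.

One would expect a denumerable supply of constants to be no
restriction, as in first-order logic.  For credulous reasoning this is
correct.  It fails when the two extensions are combined: there is a
program with eight rules whose observation has an explanation iff the
supply is uncountable (Example~\ref{ex:aleph1}).  Dually, a
specification may pass verification against all its countable
completions and fail against a larger one.

So it is natural to ask how large the supply must be before enlarging
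it has no further effect.  We call this cardinal the \emph{Skolem
number} of the form of reasoning under consideration.  We shall compute
it for all the forms considered in \cite{Bo02}.  Programs are finite
and function-free throughout, while explanations may be infinite, as
they are in \cite{Bo02}.  Our contributions are the following.

\begin{itemize}
\item
For mixed inference with ground queries the Skolem number is $\bck$,
where $\ck$ is the first noncomputable ordinal
(Theorem~\ref{thm:ground}).

\item
For generalized skeptical consequence it is $\ell_2$, the L\"owenheim
number of second-order logic (Theorem~\ref{thm:facts}).  This holds
even if queries are atomic and no abducible occurs in a rule head.

\item
If no open predicate occurs in a rule head and one of them has
positive arity, then mixed inference coincides with credulous
inference, and its Skolem number is $\aleph_0$
(Proposition~\ref{pro:pure}).  Thus the representation lemma of
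\cite{Bo02}, which replaces rules by facts in credulous reasoning, does
not extend to mixed inference.

\item
Our main result is that mixed inference with partially specified open
predicates has Skolem number $\ell_2$, already for the query $\forall
w\,\neg b(w)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
Whether an explanation exists over some supply is then many-one
equivalent to second-order satisfiability.  If there is a measurable
cardinal, some finite program needs more constants than the least one.
\end{itemize}

The last result needs a new construction, because a hypothesis made of
rules can inspect the stable models and remove the unwanted ones.  We
exploit the fact that each rule inspects only finitely many atoms.
Over an uncountable domain this leaves room to hide a counterexample.

Stable models over open domains have been studied in
\cite{GP93,Sc93,Bo04,HNV08}, for credulous and skeptical reasoning.
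Abduction with skeptical entailment is analyzed for propositional
programs in \cite{EGL97}, and the addition of rules with a restricted
head alphabet in \cite{Wo08}.  The closest precedent we know of is due
to Schlipf \cite{Sc87}, who showed that formula circumscription can
define infinite cardinals, so that its decision problems depend on set
theory.  We are not aware of any earlier result on uncountable
supplies for the two forms of reasoning studied here.  Our
model-theoretic and set-theoretic tools are classical, and are credited
where they are used.

Section~\ref{sec:prel} fixes the terminology.  Ground queries are
treated in Section~\ref{sec:ground} and generalized skeptical
consequences in Section~\ref{sec:facts}.  The main construction is
given in Section~\ref{sec:main}, and Section~\ref{sec:conc} discusses
the results.

\section{Preliminaries}
\label{sec:prel}

We work in ZFC and take the stable model semantics \cite{GL88} as
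known.  The letters $P$ and $T$ denote finite function-free normal
programs in which a constant $a$ occurs.  As in \cite{Bo02}, rules need
not be range restricted.  A program is \emph{consistent} if it has a
stable model.

In an \emph{open program} $\tup{P,F,O}$, $F$ is a set of constants not
in $P$, of any cardinality, and $O$ is a finite nonempty set of
\emph{open} predicates.  Open predicates may occur in the heads of $P$;
they are then \emph{partially specified}.  A \emph{completion} adds to
$P$ any set of normal rules whose head predicates are in $O$ and whose
constants come from $P$ and $F$.  Each rule is finite, but there may be
infinitely many rules.

A \emph{query} $\Psi$ is a first-order sentence over the symbols of
$P$ and $O$.  Its quantifiers range over the Herbrand domain of the
completion, and it is \emph{ground} if it has no variables.  We
consider three relations.
\begin{enumerate}
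\item (Credulous inference) $\tup{P,F,O}\crd\Psi$ if some stable model
of some completion satisfies $\Psi$.
\item (Mixed inference) $\tup{P,F,O}\mcs\Psi$ if some completion is
consistent and all its stable models satisfy $\Psi$.
\item (Generalized skeptical consequence) There is a set $E$ of ground
facts, with predicates in $O$ and constants from $P$ and $F$, such that
all stable models of $P\cup E$ satisfy $\Psi$.
\end{enumerate}
For denumerable $F$, the third is the open generalized skeptical
consequence of \cite{Bo02}, with $O$ as the set of abducibles.  One may
also require $P\cup E$ to be consistent; our results hold under both
readings.  The other two inferences of \cite{Bo01}, skeptical inference
and mixed inference of type II, hold for $\Psi$ iff the first and the
second relation, respectively, fail for $\neg\Psi$.  They need no
separate treatment.

All three relations depend only on $|F|$ and are preserved when $F$
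grows.

\begin{definition}
Fix one of the three relations.  If it holds for $P$, $O$, $\Psi$ and
some $F$, the least possible $|F|$ is the \emph{threshold} of the
instance $(P,O,\Psi)$.  The \emph{Skolem number} of a class of instances
is the supremum of the thresholds that are defined.
\end{definition}

Recall that $\beth_0=\aleph_0$, $\beth_{\alpha+1}=2^{\beth_\alpha}$, and
suprema are taken at limits.  The \emph{L\"owenheim number} $\ell_2$ is
the least $\kappa$ such that every satisfiable second-order sentence,
under the full semantics, has a model of size at most $\kappa$.  It is
larger than $\beth_{\omega_1}$.  It also exceeds the least measurable
cardinal if there is one, and lies below the least supercompact
cardinal if there is one; see \cite{Ma71,Va01}.

It is convenient to separate the choice of a domain from the choice of
rules.  A \emph{domain} is a set $D$ of constants that includes those
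of $P$.  We write $P_D$ for the ground instantiation of $P$ over $D$,
and $O_D$ for the set of ground open atoms over $D$.  An
\emph{extension} is a set $R$ of ground rules over $D$ and the
predicates of $P$ and $O$, with heads in $O_D$.  We say that $R$
\emph{enforces} $\Psi$ on $D$ if $P_D\cup R$ is consistent and all its
stable models satisfy $\Psi$.  By \cite[Lemma 3.1]{Bo02},
\begin{equation}\label{eq:repr}
\text{a stable model $M$ of $P_D\cup R$ is a stable model of
$P_D\cup(M\cap O_D)$.}
\end{equation}

\begin{lemma}\label{lem:ground}
Let $D$ range over the domains made of constants from $P$ and $F$.  Then
$\tup{P,F,O}\mcs\Psi$ iff $\Psi$ is enforced on some $D$.  Moreover,
$\tup{P,F,O}\crd\Psi$ iff for some $D$ and some $E\subseteq O_D$, a
stable model of $P_D\cup E$ satisfies $\Psi$.
\end{lemma}

\begin{proof}
Given a completion, let $D$ be its Herbrand domain and instantiate the
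added rules over $D$.  Atoms whose predicate is foreign to $P$ and $O$
are false and can be eliminated.  Conversely, given $D$ and $R$, take
an open atom $h$ and a new predicate $z$, and add $h\leftarrow z(c)$ to
$P\cup R$ for all $c\in D$.  These rules never apply, and they make $D$
the Herbrand domain.  For the second claim use~(\ref{eq:repr}).
\end{proof}

We shall translate logic into programs by standard means.  For a set
$\tau$ of predicates, $\Guess(\tau)$ contains the rules $r(\vec
X)\leftarrow\neg\bar r(\vec X)$ and $\bar r(\vec X)\leftarrow\neg r(\vec
X)$ for all $r\in\tau$, where $\bar r$ is new.  For a first-order
sentence $\theta$ with equality, $\Eval(\theta)$ is the nonrecursive
program that evaluates $\theta$ (cf.\ \cite{LT84}).  It has the fact
$\eq(X,X)$ and a new predicate $t_\psi$ for each subformula $\psi$.
Atomic subformulas are copied, with $\eq$ for equality, and the others
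are defined by
\[
t_{\neg\psi}\leftarrow\neg t_\psi,\qquad
t_{\psi\wedge\psi'}\leftarrow t_\psi,t_{\psi'},\qquad
t_{\exists Y\psi}\leftarrow t_\psi,
\]
where each atom has the free variables of its subformula as arguments.

Let $\tau$ be a finite relational vocabulary with a binary predicate
$s$, and let $\theta$ be a sentence over $\tau$ and $a$.  A structure is
\emph{connected} if every element is reached from $a$ by a finite
$s$-path.  The program $G(\theta)$ consists of $\Guess(\tau)$,
$\Eval(\theta)$ and
\[
\begin{array}{ll}
\reach(a) & \reach(Y)\leftarrow\reach(X),s(X,Y)\\
\mathit{lost}\leftarrow\neg\reach(X)\qquad &
\ok\leftarrow t_\theta,\neg\mathit{lost}.
\end{array}
\]
By the splitting theorem \cite{LT94}, the stable models of $G(\theta)_D$
correspond one-to-one to the $\tau$-structures on $D$, and $\ok$ holds
exactly for the connected models of $\theta$.  If $s$ does not occur in
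$\theta$, connectedness can always be achieved by taking $s=D^2$.

\section{Open programs and ground queries}
\label{sec:ground}

We need two theorems on the infinitary logic $L_{\omega_1\omega}$.  By
the downward L\"owenheim--Skolem theorem, a sentence with a model of
infinite size $\kappa$ has models of all infinite sizes below $\kappa$.
By a theorem of Morley and Barwise, a sentence that belongs to the
admissible set $L_{\ck}$ and has a model of size at least $\bck$ has
models of all infinite sizes.  See \cite{Ke71,BK71,Ba75}.

\begin{lemma}\label{lem:transfer}
Let $D$ and $D'$ be infinite domains such that $|D'|\le|D|$ or
$|D|\ge\bck$.  If $P_D$ has a stable model satisfying a first-order
sentence $\xi$, then so does $P_{D'}$.
\end{lemma}

\begin{proof}
For each predicate $p$ define first-order formulas $\varphi_{p,n}(\vec
x)$, starting from $\varphi_{p,0}=\mathit{false}$.  The formula
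$\varphi_{p,n+1}(\vec x)$ says that some instance of a rule of $P$ has
head $p(\vec x)$, that its negative literals are true, and that
$\varphi_{r,n}(\vec t\,)$ holds for each positive body atom $r(\vec
t\,)$.  These formulas define the stages of the least model of the
reduct.  Hence, up to isomorphism, the stable models of $P$ over
arbitrary domains are the structures in which the constants are
distinct and
\[
\forall\vec x\,\Bigl(p(\vec x)\leftrightarrow
\bigvee_{n}\varphi_{p,n}(\vec x)\Bigr)
\]
holds for all $p$.  The disjunctions are computable, so the conjunction
of these conditions with $\xi$ belongs to $L_{\ck}$.  Apply the two
theorems.
\end{proof}

By (\ref{eq:repr}), the stable models of the programs $P_D\cup E$ with
$E\subseteq O_D$ are those of $(P\cup\Guess(O))_D$, once the new barred
atoms are deleted (cf.\ \cite{SI91}).  So Lemma~\ref{lem:transfer}
applies to them too.  This justifies the denumerable supply in the
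credulous case.

\begin{proposition}\label{pro:cred}
The Skolem number of credulous inference is $\aleph_0$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:ground} and~\ref{lem:transfer} give the upper bound.  It
is attained by $G(\theta)$, a new unary open predicate and the query
$\ok$, where $\theta$ describes a linear order with no last element.
\end{proof}

The next example shows that the other two relations behave differently.

\begin{example}\label{ex:aleph1}
Let $O=\{d\}$ and let $P$ be
\[
\begin{array}{ll}
d(X) & \eq(X,X)\\
s(X,Y)\leftarrow\neg\bar s(X,Y)\qquad & \bar s(X,Y)\leftarrow\neg s(X,Y)\\
\reach(a) & \reach(Y)\leftarrow\reach(X),s(X,Y)\\
q\leftarrow\neg\reach(X) & q\leftarrow s(X,Y),s(X,Y'),\neg\eq(Y,Y').
\end{array}
\]
All open atoms are facts of $P_D$, so a hypothesis can only choose the
domain.  A stable model lacks $q$ iff $s$ is a partial function whose
iterates from $a$ exhaust $D$.  Such a function exists iff $D$ is
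countable.  Therefore $q$ has threshold $\aleph_1$, both for mixed
inference and for generalized skeptical consequence.
\end{example}

To bound the thresholds of mixed inference, we must find out which
stable models an extension can remove.  For an interpretation $M$ over
$D$, let
\[
\Kill(M)=\{\,h\leftarrow\neg h,\,l \mid h\in O_D,\ \text{$l$ is a ground
literal false in $M$}\,\}.
\]
All these rules have false bodies in $M$, so adding them does not
affect the stability of $M$.  Every other model $N$ of $\Kill(M)$
satisfies some such $l$.  Hence $N$ contains $O_D$, and the reduct of
$\Kill(M)$ by $N$ is empty.  For a finite set $L$ of atoms, we write
$\neg L$ for the list of their negations.

\begin{lemma}\label{lem:char}
A ground query $\Psi$ is enforced on $D$ iff both of the following hold:
\begin{enumerate}
\item[(a)] for some $E\subseteq O_D$, a stable model of $P_D\cup E$
satisfies $\Psi$;
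\item[(b)] every stable model of $P_D$ that contains $O_D$ satisfies
$\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (a) is necessary by (\ref{eq:repr}).  Condition (b) is
necessary because a stable model of $P_D$ that contains $O_D$ remains
stable under every extension.

Conversely, let $M$ be as in (a).  We choose a finite set $L$ of atoms
outside $M$.
\begin{itemize}
\item[] \emph{Case 1:} some open atom $h_0$ is not in $M$.  Let
$L=\{h_0\}$.
\item[] \emph{Case 2:} $O_D\subseteq M$.  For each atom of $\Psi$ that is
true in $M$, fix a finite derivation from $P_D\cup O_D$ whose negative
literals are true in $M$.  Let $L$ consist of the atoms negated in these
derivations and the atoms of $\Psi$ that are false in $M$.
\end{itemize}
Put $R=\Kill(M)\cup\{h\leftarrow\neg L\mid h\in M\cap O_D\}$.  By
(\ref{eq:repr}), $M$ is a stable model of $P_D\cup R$.  Let $N$ be
another one, so that $O_D\subseteq N$.  If $N$ meets $L$, the reduct of
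$R$ by $N$ is empty.  Then $N$ is a stable model of $P_D$, and it
satisfies $\Psi$ by (b).  If $N$ does not meet $L$, we are in Case~2.
The fixed derivations are then valid in $N$, so $N$ agrees with $M$ on
all atoms of $\Psi$.
\end{proof}

\begin{theorem}\label{thm:ground}
The Skolem number of mixed inference with ground queries is $\bck$.
For every computable ordinal $\alpha$, some instance with an atomic
query has threshold $\beth_\alpha^+$.
\end{theorem}

\begin{proof}
Suppose that $\Psi$ is enforced on $D$, where $|D|>\bck$, and let $D'$
be a domain of size $\bck$.  By Lemma~\ref{lem:transfer}, condition (a)
passes from $D$ down to $D'$.  If (b) failed for $D'$, then $P_{D'}$
would have a stable model in which all open atoms are true and $\Psi$
is false.  This is a first-order property, so by the same lemma (b)
would fail for $D$.  Hence $\Psi$ is enforced on $D'$.

For the lower bound we use the classical description of the cumulative
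hierarchy in $\omega$-logic.  Fix a computable well-order $\prec$ of the
natural numbers of type $\omega+\alpha$, and an arithmetical formula
that defines it.  Let $\theta$ say that either $s$ is a partial
function, or all of the following hold.
\begin{itemize}
\item The set $\nat$ contains $a$ and carries an injective successor
function that omits $a$.  It also carries addition and multiplication,
which obey their recursion equations with $a$ as zero.
\item If $s(x,y)$ and $y\in\nat$, then $x\in\nat$ and $y$ is the
successor of $x$.
\item The binary relation $\varepsilon$ is extensional, $\mathit{rk}$ maps
the universe into $\nat$, and $y\mathrel\varepsilon x$ implies
$\mathit{rk}(y)\prec\mathit{rk}(x)$.
\end{itemize}
Connected models of the first alternative exist in exactly the nonzero
countable sizes.  In a connected model of the second, $\nat$ is
standard.  So the Mostowski collapse embeds the universe into
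$V_{\omega+\alpha}$, which has size $\beth_\alpha$.  Conversely,
$V_{\omega+\alpha}$ gives such a model: take $\nat=\omega$, and let $s$
consist of the successor relation and all pairs $(0,y)$ with
$y\notin\omega$.  By Lemma~\ref{lem:transfer} applied to $G(\theta)$,
there is a connected model of $\theta$ on $D$ iff $|D|\le\beth_\alpha$.

Now let $P=G(\theta)\cup\{d(X),\ q\leftarrow\neg\ok\}$ and $O=\{d\}$.
Extensions have no effect and $P_D$ is always consistent.  So $q$ is
enforced on $D$ iff $|D|>\beth_\alpha$.  The cardinals $\beth_\alpha^+$,
for $\alpha<\ck$, have supremum $\bck$.
\end{proof}

\section{Open programs and abduction of facts}
\label{sec:facts}

We first record an upper bound that holds for all queries.

\begin{lemma}\label{lem:upper}
From $P$, $O$ and $\Psi$ one can compute a second-order sentence that is
true in an infinite set $F$ iff $\tup{P,F,O}\mcs\Psi$.  The same holds
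for generalized skeptical consequence.  Hence both relations have
Skolem number at most $\ell_2$.
\end{lemma}

\begin{proof}
The sentence chooses an injective pairing function on the universe, an
element \emph{nil} outside its range, and distinct elements to stand for
the finitely many symbols of $P$ and $O$.  The finite lists form the
least set that contains \emph{nil} and is closed under prefixing an
element, so they are second-order definable.  Ground atoms and ground
rules are coded by lists.  Domains, extensions and interpretations
then become subsets of the universe.  An interpretation $M$ is stable
iff it is the least set closed under the rules whose negated atoms lie
outside $M$, which is again a second-order condition.  Thus the
condition of Lemma~\ref{lem:ground} can be written out, and so can the
definition of generalized skeptical consequence.

If the relation holds for some $F$, the sentence has an infinite model.
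Since infinity is second-order expressible, it has an infinite model of
size at most $\ell_2$.
\end{proof}

Both of our remaining lower bounds start from a reduction due to
Hintikka and Montague \cite{Hi55,Mo65}.

\begin{lemma}\label{lem:pi}
From a second-order sentence $\sigma$ one can compute a finite
relational vocabulary $\rho$ and a sentence $\pi=\forall\vec V\,\chi$
over $\rho$, where $\vec V$ are relation variables and $\chi$ is
first-order, such that:
\begin{enumerate}
\item if $\pi$ has a model of size $\kappa$, then $\sigma$ has a model of
size at most $\kappa$;
\item if $\sigma$ has a model, then $\pi$ has models of all sufficiently
large sizes.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\sigma$ is relational.  Add a unary predicate $J$
and, for each arity $k$ of a relation variable of $\sigma$, a predicate
$\varepsilon_k$ of arity $k+1$.  An element $u$ \emph{names} the relation
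$\{\vec x\in J^k\mid\varepsilon_k(u,\vec x)\}$.  Restrict the individual
quantifiers of $\sigma$ to $J$, and replace its relation quantifiers by
quantifiers over names.  Conjoin the statements that $J$ is nonempty
and that, for each of these $k$, every $k$-ary relation on $J$ has a
name.  In a model of the result, $J$ carries a model of $\sigma$.
Conversely, a model of $\sigma$ can be placed in any set large enough to
provide the names.
\end{proof}

\begin{theorem}\label{thm:facts}
The Skolem number of generalized skeptical consequence is $\ell_2$.
This remains true if queries are atomic, programs have no positive
recursion, and no abducible occurs in a rule head.
\end{theorem}

\begin{proof}
Let $\pi$ be obtained from a satisfiable $\sigma$ by
Lemma~\ref{lem:pi}.  Let $T$ consist of $\Guess(\vec V)$, $\Eval(\chi)$
and an unrelated fact that mentions $a$.  The abducibles are the
predicates of $\rho$ and a new unary predicate $d$.

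A set $E$ of abduced facts determines a domain and a $\rho$-structure on
it.  By means of $d$, every $\rho$-structure of size at most $|F|+1$ is
obtained up to isomorphism.  The stable models of $T\cup E$ correspond
to the interpretations of $\vec V$.  In particular there is at least
one, and they all contain $t_\chi$ iff the structure satisfies $\pi$.  So
$t_\chi$ has a threshold $\kappa$, and $\sigma$ has a model of size at
most $\kappa+1$.  As $\sigma$ is arbitrary, the Skolem number is at least
$\ell_2$.  Lemma~\ref{lem:upper} gives equality.
\end{proof}

This direct encoding is useless for mixed inference.  A completion can
simply remove the stable models that represent counterexamples, as the
following proposition shows.

\begin{proposition}\label{pro:pure}
Suppose that no open predicate occurs in a head of $P$, and that some
open predicate has positive arity.  Then $\tup{P,F,O}\mcs\Psi$ iff
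$\tup{P,F,O}\crd\Psi$, for all $F$ and all queries $\Psi$.  The Skolem
number of mixed inference for these instances is $\aleph_0$.
\end{proposition}

\begin{proof}
Mixed inference implies credulous inference.  Conversely, let a stable
model $M$ of $P_D\cup E$ satisfy $\Psi$.  Condition (b) of
Lemma~\ref{lem:char} holds vacuously.  If $M$ lacks an open atom, then
Case~1 in the proof of that lemma enforces $\Psi$; that case does not
need $\Psi$ to be ground.

Suppose that $O_D\subseteq M$.  Either the Herbrand base is finite, or
it has the same size as $O_D$.  So there are finite sets $L_h$, for
$h\in O_D$, whose union is the complement of $M$.  Let
$R=\Kill(M)\cup\{h\leftarrow\neg L_h\mid h\in O_D\}$.  Then $M$ is a
stable model of $P_D\cup R$.  Any other stable model $N$ contains $O_D$,
and can derive $h$ only by $h\leftarrow\neg L_h$.  Hence $N\subseteq M$.
But $M$ and $N$ are both stable models of $P_D\cup O_D$, and distinct
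stable models are incomparable.  So $M$ is the only stable model.

The last claim follows from Proposition~\ref{pro:cred} and the instance
in its proof.
\end{proof}

\section{Open programs and second-order logic}
\label{sec:main}

Ground queries and the programs of Proposition~\ref{pro:pure} both keep
mixed inference far below $\ell_2$.  We now show that partially
specified predicates and a single quantifier together reach it.

\begin{theorem}\label{thm:main}
From a second-order sentence $\sigma$ one can compute a finite
function-free program $P$ and a set $O$ such that, for $\Psi=\forall
w\,\neg b(w)$:
\begin{enumerate}
\item if $\sigma$ has a model, then $\tup{P,F,O}\mcs\Psi$ for all
sufficiently large $F$;
\item if $\tup{P,F,O}\mcs\Psi$, then $\sigma$ has a model of size less
than $|F|$.
\end{enumerate}
\end{theorem}

Intuitively, each stable model of $P$ contains a \emph{proposal} for a
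model of $\sigma$.  It may also contain an \emph{objection}, stored in
atoms indexed by one element $w$ for which $b(w)$ holds.  The objection
makes some claims about the proposal, and each claim is an open atom
that the completion has to derive.  A completion can therefore reject
false claims.  It can also reject a true claim at finitely many indices
$w$.  However, a true objection with fewer than $|D|$ claims will always
survive at some index.

Such an objection has no direct way to show that it has examined the
whole proposed model.  We overcome this with the following theorem of
Todorcevic \cite{To87}.

\begin{theorem}[Todorcevic]\label{thm:tod}
If $\lambda$ is the successor of an infinite regular cardinal, there is
a function $c\colon\lambda^2\to\lambda$ that maps $Y^2$ onto $\lambda$ for
every $Y\subseteq\lambda$ of size $\lambda$.
\end{theorem}

Fix $\rho$ and $\pi=\forall\vec V\,\chi$ as in Lemma~\ref{lem:pi}.  In the
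next two definitions all structures are on a domain $D$, and their
vocabularies include $s$.

\begin{definition}\label{def:proposal}
A \emph{proposal} is a connected model of the first-order sentence
$\varphi$ that states the following.
\begin{enumerate}
\item[(P1)] The set $K$ is nonempty, and $c$ is the graph of a function
$K^2\to K$.  For each $k$-ary $r\in\rho$, the relations $r$ and $r^-$ are
disjoint and have union $K^k$.
\item[(P2)] The relation $<$ linearly orders the universe.  For each $x$,
$j(x,\cdot,\cdot)$ is the graph of an injection of $\{y\mid y<x\}$ into
$K$.
\end{enumerate}
The set $\Vis$ of \emph{visible} predicates consists of $K$, $c$, and all
$r$ and $r^-$ with $r\in\rho$.
\end{definition}

Condition (P2) is the familiar two-cardinal device of model theory.  If
it holds and $D$ is infinite, then
\begin{equation}\label{eq:two}
\text{$K$ is infinite and $|D|\le|K|^+$.}
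\end{equation}
Indeed, a finite $K$ would give $|D|\le|K|+1$.  If $K$ is infinite and
$Y\subseteq D$ has size $|K|^+$, then no element lies above all of $Y$.
So $D$ is the union of the $|K|^+$ sets $\{x\mid x\le y\}$ with $y\in Y$,
each of size at most $|K|$.

\begin{definition}\label{def:objection}
For each predicate $p$ of $\varphi$ take a new copy $\hat p$.  Let
$\theta$ be the disjunction of the following first-order sentences, in
which $g$ and $\vec V$ are further predicates.
\begin{enumerate}
\item[(O1)] $s$ is a partial function.
\item[(O2)] $g$ is the graph of an injection of the universe into
$\hat K$.
\item[(O3)] $\varphi$ holds for the hatted predicates, and $\chi$ is false
when relativized to $\hat K$ with $\hat r$ in place of each $r\in\rho$.
\end{enumerate}
An \emph{objection} to a proposal $\A$ is a connected model $\B$ of
$\theta$ such that $\hat p^{\B}\subseteq p^{\A}$ for all $p\in\Vis$.
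\end{definition}

\begin{lemma}\label{lem:honest}
If $\sigma$ has a model, then on some domain there is a proposal to
which there is no objection.
\end{lemma}

\begin{proof}
Choose a successor $\lambda$ of an infinite regular cardinal, so large
that $\pi$ has a model of size $\lambda$.  Let $|D|=\lambda^+$, and place
this model on a set $K\subseteq D$.  Let $r^-$ be the complement of $r$
within $K$, and take $c$ on $K$ from Theorem~\ref{thm:tod}.  A well-order
of $D$ of type $\lambda^+$ satisfies (P2) for a suitable $j$.  With
$s=D^2$ we obtain a proposal $\A$.

Suppose that $\B$ is an objection to $\A$.  It cannot satisfy (O1),
because it is connected and $D$ is uncountable.  It cannot satisfy
(O2), because $\hat K\subseteq K$ and $|K|<|D|$.  So it satisfies (O3).
By (\ref{eq:two}), $|\hat K|=\lambda$.  Since $\hat c\subseteq c$ and
$\hat c$ is a function $\hat K^2\to\hat K$, the set $\hat K$ is closed
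under $c$.  Theorem~\ref{thm:tod} now gives $\hat K=K$.  Then $\hat
r\subseteq r$ and $\hat r^-\subseteq r^-$ imply $\hat r=r$ for all
$r\in\rho$.  Hence $\vec V$ refutes $\pi$ in a model of $\pi$, a
contradiction.
\end{proof}

We can now define the program.  A constraint $\leftarrow\mathit{Body}$
abbreviates $f\leftarrow\mathit{Body},\neg f$, where $f$ is a new atom.
Let $G'$ be a copy of $G(\theta)$ that shares no predicate with
$G(\varphi)$, modified as follows: every atom receives a new first
argument $W$, and $b(W)$ is added to every body.  We write $\ok'$ for its
copy of $\ok$.

\begin{definition}\label{def:P}
The set $O$ contains a new predicate $o_p$ for each $p\in\Vis$, with the
arity of $p$.  The program $P$ consists of $G(\varphi)$, $G'$ and the
following rules, for all $p\in\Vis$.
\[
\begin{array}{ll}
\leftarrow\neg\ok & \\
b(W)\leftarrow\neg\bar b(W) & \\
\bar b(W)\leftarrow\neg b(W) & \\
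\leftarrow b(W),\,b(W'),\,\neg\eq(W,W') & \\
\leftarrow b(W),\,\neg\ok'(W) & \\
\leftarrow\hat p(W,\vec X),\,\neg p(\vec X) & \\[1ex]
o_p(\vec X)\leftarrow\neg p(\vec X) & \qquad\text{(R1)}\\
o_p(\vec X)\leftarrow b(W),\,\neg\hat p(W,\vec X) & \qquad\text{(R2)}\\
\leftarrow\neg o_p(\vec X) & \qquad\text{(R3)}
\end{array}
\]
\end{definition}

Call \emph{states} the stable models over $D$ of $P$ without
(R1)--(R3).  By splitting, they are of two kinds.
\begin{itemize}
\item For each proposal $\A$ there is a state $N(\A)$, in which $b$ is
empty and all atoms of $G'$ are false.
\item For each proposal $\A$, each objection $\B$ to $\A$ and each $w\in
D$ there is a state $N(\A,\B,w)$.  In it $b$ holds of $w$ alone, and the
atoms of $G'$ with first argument $w$ describe $\B$.
\end{itemize}
\emph{Layer} $w$ consists of $b(w)$, $\bar b(w)$ and the atoms of $G'$ with
first argument $w$.  The states $N(\A)$ and $N(\A,\B,w)$ agree outside
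layer $w$.  The \emph{claims} of $\B$ are the open atoms $o_p(\vec t\,)$
with $p\in\Vis$ and $\vec t\in\hat p^{\B}$.

Given an extension $R$ and a state $N$, a \emph{derivation} of an open
atom $h$ in $N$ is a finite tree of rules from $R$ and instances of (R1)
and (R2).  The root has head $h$, and each positive open body atom is
the head of a child.  No rule of the tree contains a negated open atom,
and all the non-open body literals are true in $N$.

\begin{lemma}\label{lem:states}
The stable models of $P_D\cup R$ are the sets $N\cup O_D$, where $N$ is a
state in which every open atom has a derivation.
\end{lemma}

\begin{proof}
No stable model contains $f$, so by (R3) every stable model contains
$O_D$.  Let $I=N\cup O_D$, where $N$ has no open atoms.  The reduct by $I$
deletes all rules with a negated open atom, including (R3).  In the
remaining rules with non-open heads no open atom occurs.  So the
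non-open part of the least model is $N$ iff $N$ is a state.  In that
case, an open atom is in the least model iff it has a derivation in
$N$.
\end{proof}

\begin{trivlist}\item[]{\bf Proof of Theorem~\ref{thm:main}.}
For the first statement, take $D$ and $\A$ from Lemma~\ref{lem:honest},
and let $R$ be the set of facts $o_p(\vec t\,)$ with $p\in\Vis$ and $\vec
t\in p^{\A}$.  In $N(\A)$, every open atom is derived by $R$ or by (R1).
So $P_D\cup R$ is consistent.

Suppose that some $N(\A',\B,w)\cup O_D$ is a stable model, and let
$o_p(\vec t\,)$ be a claim of $\B$.  Rule (R1) does not derive it, because
$\hat p^{\B}\subseteq p^{\A'}$.  Rule (R2) does not derive it either,
because $w$ is the only element of $b$.  So it belongs to $R$, that is,
$\vec t\in p^{\A}$.  Thus $\B$ is an objection to $\A$, which is
impossible.  Hence $R$ enforces $\Psi$, and Lemma~\ref{lem:ground}
applies to every $F$ with $|F|\ge|D|$.

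For the second statement, let an arbitrary extension $R$ enforce $\Psi$
on a domain $D$ made of constants from $P$ and $F$.  Take a stable model.
As it satisfies $\Psi$, it has the form $N(\A)\cup O_D$.  For each open
atom $h$ fix a derivation in $N(\A)$, and let $I(h)$ be the set of all
$w$ such that an atom of layer $w$ occurs in it.  Each $I(h)$ is finite.
We claim:
\begin{equation}\label{eq:cover}
\text{if $\B$ is an objection to $\A$, then }
D=\bigcup\{I(h)\mid h\text{ is a claim of }\B\}.
\end{equation}
Otherwise, choose $w$ outside the union.  The derivation fixed for a
claim does not mention layer $w$, so it is also a derivation in
$N(\A,\B,w)$.  Every other open atom is derived there by (R2).  By
Lemma~\ref{lem:states}, $N(\A,\B,w)\cup O_D$ is a stable model.  It
violates $\Psi$, and this proves (\ref{eq:cover}).

We apply (\ref{eq:cover}) three times.  Predicates of an objection that
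are not mentioned are empty.

\emph{The domain is uncountable.}  Otherwise, let $s$ be a path that
starts at $a$ and visits each element once.  This is an objection of
type (O1) with no claims, contrary to (\ref{eq:cover}).

\emph{The set $K$ of $\A$ is smaller than $D$.}  Suppose that $|K|=|D|$,
and put
\[
K_w=\{\,x\in K\mid w\notin I(o_K(x))\,\}\qquad(w\in D).
\]
Preorder $D$ by the sizes of the sets $K_w$.  A total preorder in which
every element has finitely many predecessors is countable.  So there
are $w$ and distinct $w_0,w_1,\ldots$ with $|K_{w_n}|\le|K_w|$ for all $n$.
Since each $I(o_K(x))$ is finite, $K=\bigcup_n K_{w_n}$.  Therefore
$|D|\le\aleph_0\cdot|K_w|$, and so $|K_w|=|D|$.  Take $\hat K=K_w$, a
bijection $g\colon D\to K_w$, and $s=D^2$.  This is an objection of type
(O2), and $w\notin I(h)$ for each of its claims $h$.  Again
(\ref{eq:cover}) is violated.

\emph{The $\rho$-structure on $K$ satisfies $\pi$.}  Otherwise, choose
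relations $\vec V$ on $K$ that falsify $\chi$.  Let each hatted predicate
copy its original in $\A$, and let $s=D^2$.  This is an objection of type
(O3).  By (P1) its claims mention only elements of $K$, and $K$ is
infinite by (\ref{eq:two}).  So it has $|K|$ claims.  But $|K|$ finite
sets cannot cover $D$, contrary to (\ref{eq:cover}).

By Lemma~\ref{lem:pi}, $\sigma$ has a model of size at most $|K|$.
Finally, $|K|<|D|\le|F|$, since $D$ is infinite and $P$ has finitely many
constants.
\qed\end{trivlist}

\begin{corollary}\label{cor:main}
The Skolem number of mixed inference is $\ell_2$, even if the query is
fixed to be $\forall w\,\neg b(w)$.  Moreover, the set of instances
$(P,O,\Psi)$ such that $\tup{P,F,O}\mcs\Psi$ for some $F$ is many-one
equivalent to second-order satisfiability.
\end{corollary}

\begin{proof}
For satisfiable $\sigma$, the instance of Theorem~\ref{thm:main} has a
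threshold, which exceeds the least size of a model of $\sigma$.  For
unsatisfiable $\sigma$ it has none.  The upper bound and the converse
reduction come from Lemma~\ref{lem:upper}.
\end{proof}

There is a second-order sentence that is satisfiable iff the continuum
hypothesis holds \cite{Va01}.  So for one fixed finite program, the
existence of an explanation over some supply is equivalent to that
hypothesis.  Likewise, let $\sigma$ describe a set, its full power set,
and an ultrafilter witnessing that the size of the set is measurable.
The resulting instance has an explanation iff there is a measurable
cardinal, and then its threshold is above the least one.

\begin{remark}
Adding the rule $n\leftarrow b(W)$ to $P$ lets us state $\Psi$ as the
ground query $\neg n$.  This changes the problem.  If $\sigma$ is
satisfiable, the extension used in the first part of the proof still
enforces $\neg n$.  So by Theorem~\ref{thm:ground} the new threshold is
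at most $\bck$, however large the models of $\sigma$ are.  The reason is
that the single literal $\neg n$ allows a rule to test all layers at
once.  Thus mixed inference is not preserved when a query is replaced
by a defined atom.
\end{remark}

\section{Summary and Conclusions}
\label{sec:conc}

For finite function-free programs, the denumerable supply of Skolem
constants adopted in \cite{Bo02} is exactly what credulous and skeptical
inference need (Proposition~\ref{pro:cred}).  For the two other forms of
reasoning it is a real restriction, and we have measured how far it
must be relaxed.  Mixed inference needs $\bck$ constants for ground
queries (Theorem~\ref{thm:ground}) and $\ell_2$ constants for first-order
queries (Corollary~\ref{cor:main}).  Generalized skeptical consequence
needs $\ell_2$ constants in both cases (Theorem~\ref{thm:facts}).

The results also separate hypotheses made of rules from hypotheses made
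of facts.  The two give the same credulous consequences \cite{Bo02}.
Yet on the very programs that make generalized skeptical consequence as
strong as second-order logic, mixed inference reduces to credulous
inference (Proposition~\ref{pro:pure}).  Rules regain second-order
strength through partially specified predicates.  These were presented
in \cite{Bo02} as a convenience that auxiliary abducibles can simulate.
For mixed inference they raise the Skolem number from $\aleph_0$ to
$\ell_2$.

In all cases the bound on the supply is part of the semantics, and a
calculus for either of the two forms has to say which bound it assumes.
If no bound is assumed, Corollary~\ref{cor:main} shows that mixed
inference depends on the axioms of set theory.

We have not tried to minimize arities or the number of variables per
rule, and we do not know the Skolem numbers of the corresponding
fragments.  The program of Definition~\ref{def:P} uses positive
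recursion only to recognize countable domains.  Whether mixed inference
with quantified queries can have an uncountable threshold without
positive recursion is left open.

\end{document}
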